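# A Short Proof of the Finite Sample Guarantee for Unified Covariate Adjustment

Claude

*Autonomous unpublished manuscript*

## Abstract

Many identifiable causal effects are means under a product of conditional distributions. Jung, Tian and Bareinboim (2024) call this class *unified covariate adjustment* (UCA). Their main theorem gives a doubly robust estimator three guarantees: an error decomposition, a deviation bound and a Gaussian approximation. We derive all three from one telescoping sum, one pathwise Cauchy–Schwarz inequality and the classical Berry–Esseen theorem. The proof needs no recursion among the nuisances and no union bound over folds or data sets, and it strengthens the deviation bound. The other two guarantees are false as printed. We give counterexamples and prove them in corrected form, for the whole UCA class and arbitrary learners.

## 1 Introduction

Once a causal effect has been identified, it must be estimated from finitely many samples. Jung, Tian and Bareinboim (2024), henceforth JTB, give a single cross-fitted estimator, DML-UCA, for a class that includes the sequential back-door, front-door and Tian adjustments. Its statistical justification is their Theorem 4.

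Existing proofs of such guarantees control the error piece by piece. JTB use a recursive identification result and four helper lemmas. They cancel bias terms between neighboring stages, bound each fold of each data set in probability, and join the bounds by union arguments. The last step treats the nuisance errors as constants, although the error on one fold is a function of the other folds.

In this paper, two observations replace these steps. First, the true weights move every residual to the same measure, under which the residuals telescope. Second, a fold average divided by its own random scale has second moment at most one. Cauchy–Schwarz then combines the folds before any probability is taken, so their dependence plays no role. Table 1 summarizes the outcome.

| Part of JTB's Theorem 4 | As printed | Proved here |
|---|---|---|
| Decomposition, their Eq. (13) | True for one stage, false for two | An exact identity for any number of stages |
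| Deviation bound, their Eq. (14) | True | A two-sided and smaller bound |
| Gaussian approximation, their Eq. (15) | False | The bound with its nuisance term rescaled and its failure probabilities included |

*Table 1: Scope.*

We make two contributions:

1. We prove the guarantee (Thm. 1) from two lemmas of a few lines each, using no result of JTB.
2. We show that the two printed statements must be corrected (Prop. 1). By a separate argument, we also remove the failure probabilities from the Gaussian approximation, at the cost of a larger constant (Prop. 2).

**Notations.** Bold letters denote sets of variables, $\mathbf C^{(i)}:=\mathbf C_1\cup\dots\cup\mathbf C_i$, and $[m]:=\{1,\dots,m\}$. We write $\mathbb E_{\mathcal D}$ for the average over a sample, $\mathbb E_{\mathcal D-P}:=\mathbb E_{\mathcal D}-\mathbb E_P$, and $\|f\|_P^2:=\mathbb E_P[f^2]$. Without subscripts, $\Pr$ and $\mathbb E$ refer to all data and all randomness in the learners. The standard normal CDF is $\Phi$; it is $1/\sqrt{2\pi}$-Lipschitz.

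**Related work.** The closest finite sample proof is that of Chernozhukov et al. (2023), for a single regression. It splits each fold's error into three nuisance terms and takes a union bound over terms and folds. Meza and Singh (2021) give a counterpart for nested functionals. We keep the usual final comparison with the Berry–Esseen theorem, but need neither the splitting nor the union bound.

The corrected bias identity is known in other notation: see Chernozhukov et al. (2022, Lemma 1) and, for related forms, Luedtke et al. (2017), Rotnitzky et al. (2017) and Quintas-Martinez et al. (2024). Telescoping under a target law is familiar from reinforcement learning (Kakade and Langford, 2002). The conditional variance bound for a single split is in Kennedy et al. (2020, Lemma 2). Our addition is the pathwise combination of splits, which yields both probabilistic claims at once.

Prop. 2 adapts the concentration argument of Chen and Shao (2007). For comparison, the bounds of Qiu (2025) for studentized cross-fitted estimators involve the power $2/3$ of the nuisance error unless tail conditions are added. Fava (2026) obtains rates under stability and locality conditions.

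## 2 Unified Covariate Adjustment

**Definition 1 (UCA; JTB).** Let $\mathbf V=(\mathbf C_1,\mathbf R_1,\dots,\mathbf C_m,\mathbf R_m,\mathbf C_{m+1}=Y)$. Let $P^1,\dots,P^{m+1}$ be distributions, where $P^{i+1}$ may hold a set $\mathbf S_i^b$ fixed by conditioning. Put $\mathbf S_i:=(\mathbf C^{(i)}\cup\mathbf R^{(i)})\setminus\mathbf S_i^b$, so that $\mathbf S_0=\emptyset$. Given known policies $\sigma^i$, define

$$\Psi:=P^{m+1}(Y\mid\mathbf S_m)\prod_{i=1}^mP^i(\mathbf C_i\mid\mathbf S_{i-1})\,\sigma^i(\mathbf R_i\mid\mathbf S_i\setminus\mathbf R_i).\tag{1}$$

The UCA estimand is $\psi_0:=\mathbb E_\Psi[Y]$.

Thus $\Psi$ draws the variables in order. Each factor is the conditional law of its variable given all earlier ones.

**Example 1 (Front-door).** Take $\Psi=P(Y\mid C,X,Z)P(Z\mid x,C)P(C,X)$. Here $\mathbf C_1=\{C,X\}$, $\mathbf C_2=\{Z\}$ and $\mathbf S_1=\{C\}$. The treatment is fixed under $P^2=P(\cdot\mid x)$, but its first-stage value is needed again in the factor for $Y$.

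## 3 Estimator for Unified Covariate Adjustment

We recall the construction of JTB. The $i$th regression has arguments $\mathbf H_i:=\mathbf S_i\cup\mathbf B_i$. The *bifurcated* set $\mathbf B_i\subseteq(\mathbf C^{(i)}\cup\mathbf R^{(i)})\setminus\mathbf S_i$ carries the variables that are fixed under $P^{i+1}$ but needed later, such as $X$ in Example 1. We have $\mathbf B_0=\mathbf B_m=\emptyset$ and

$$\mathbf H_{i+1}\subseteq\mathbf H_i\cup\mathbf C_{i+1}\cup\mathbf R_{i+1}\qquad(0\le i<m).\tag{2}$$

JTB also rely on this nesting property (their Appendix D.2), and any choice of sets satisfying it is allowed here. Under $P^{i+1}$, and on samples from it, $\mathbf H_i$ is read as $(\mathbf S_i,\mathbf B_i')$, where $\mathbf B_i'$ is a copy of $\mathbf B_i$ independent of $\mathbf V$.

For a function $\mu^i(\mathbf H_i)$, let $\check\mu^i$ be its average over $\mathbf R_i\sim\sigma^i$, and set $\check\mu^{m+1}:=Y$. By Eq. (2), $\check\mu^{i+1}$ is a function of $(\mathbf H_i,\mathbf C_{i+1})$. For $i\in[m]$, the regression and ratio nuisances are

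$$\mu_0^i:=\mathbb E_{P^{i+1}}[\check\mu_0^{i+1}\mid\mathbf H_i],\qquad\pi_0^i:=\frac{d\Psi(\mathbf H_i)}{dP^{i+1}(\mathbf H_i)}.$$

The ratio is the density of one marginal law with respect to the other (their Eq. (10)). Its existence is the overlap assumption.

Let $\mathtt P^1,\dots,\mathtt P^K$ be the distinct distributions among the $P^i$, with $P^i=\mathtt P^{k(i)}$. The sample $\mathcal D^k$ consists of $n_k$ i.i.d. rows from $\mathtt P^k$ and is split into $L$ equal folds $\mathcal D_\ell^k$. Let $\mathcal T_\ell$ comprise all data outside the $\ell$th folds, together with the learners' randomness. Given $\mathcal T_\ell$, the fitted nuisances $\hat\mu_\ell^i,\hat\pi_\ell^i$ are fixed functions of $\mathbf H_i$, and each $\mathcal D_\ell^k$ is i.i.d. from $\mathtt P^k$. Independence across $k$ is not required.

As in JTB's analysis, the copies $\mathbf B_i'$ are part of the i.i.d. rows. Neither analysis covers the dependence created by producing them through a permutation.

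Write $\check\mu_\ell^i$ for the policy average of $\hat\mu_\ell^i$. The DML-UCA estimator is

$$\hat\psi:=\frac1L\sum_{\ell=1}^L\Big\{\mathbb E_{\mathcal D_\ell^{k(1)}}[\check\mu_\ell^1]+\sum_{i=1}^m\mathbb E_{\mathcal D_\ell^{k(i+1)}}\big[\hat\pi_\ell^i(\check\mu_\ell^{i+1}-\hat\mu_\ell^i)\big]\Big\}.\tag{3}$$

### 3.1 Error analysis

**Definition 2 (Scores).** Add a stage zero by setting $\hat\pi_\ell^0=\pi_0^0:=1$ and $\hat\mu_\ell^0=\mu_0^0:=\psi_0$. Define

$$\hat\phi_\ell^k:=\sum_{0\le i\le m:\;k(i+1)=k}\hat\pi_\ell^i(\check\mu_\ell^{i+1}-\hat\mu_\ell^i),\qquad R_1^k:=\frac1L\sum_{\ell=1}^L\mathbb E_{\mathcal D_\ell^k-\mathtt P^k}[\hat\phi_\ell^k].$$

Let $\phi_0^k$ be the same score at the true nuisances; this is JTB's partial influence function.

We take the population means and norms below to be finite given the fitted nuisances, as JTB tacitly do. Bounded nuisances and a third moment for $Y$ under $P^{m+1}$ suffice. Put

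$$\rho_k^2:=\operatorname{Var}_{\mathtt P^k}[\phi_0^k],\qquad e_{k\ell}:=\|\hat\phi_\ell^k-\phi_0^k\|_{\mathtt P^k},\qquad\Delta_k:=\Big(\sum_{\ell=1}^Le_{k\ell}^2\Big)^{1/2}.$$

The last two quantities are random. When $\rho_k>0$, also put

$$\gamma_k:=\frac{\mathbb E_{\mathtt P^k}|\phi_0^k|^3}{\rho_k^3\sqrt{n_k}},\qquad d_k:=\sup_x\Big|\Pr\Big(\frac{\sqrt{n_k}}{\rho_k}R_1^k<x\Big)-\Phi(x)\Big|.$$

**Theorem 1 (Finite sample guarantee).** *Suppose each $\phi_0^k$ has a finite third moment, and let $\epsilon\in(0,1)$.*

1. *With $\bar\mu_\ell^i:=\mathbb E_{P^{i+1}}[\check\mu_\ell^{i+1}\mid\mathbf H_i]$,*
$$\hat\psi-\psi_0=\sum_{k=1}^KR_1^k+\frac1L\sum_{\ell=1}^L\sum_{i=1}^m\mathbb E_{P^{i+1}}\big[(\hat\pi_\ell^i-\pi_0^i)(\bar\mu_\ell^i-\hat\mu_\ell^i)\big].\tag{4}$$

2. *With probability greater than $1-\epsilon$,*
$$\sum_{k=1}^K|R_1^k|\le\sqrt{\frac{2K}{\epsilon}\sum_{k=1}^K\frac{\rho_k^2+\Delta_k^2}{n_k}}.\tag{5}$$

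3. *If $\rho_k>0$, then for every number $\delta\ge0$,*
$$d_k\le\frac{\delta}{\rho_k\sqrt{2\pi\epsilon}}+0.4748\,\gamma_k+\epsilon+\Pr(\Delta_k>\delta).\tag{6}$$

We compare each part with its printed counterpart.

**Decomposition.** JTB print Eq. (4) with $\mu_0^i$ in place of $\bar\mu_\ell^i$, the population target of the regression that is actually run. The two agree at $i=m$, so nothing changes when $m=1$. The last display in the proof of their Lemma D.2 has $\bar\mu_\ell^i$, as we do.

**Deviation bound.** Their bound reads

$$\sum_kR_1^k\le K\sqrt{\frac2\epsilon}\left(\sqrt{\sum_k\frac{\rho_k^2}{n_k}}+\sqrt{L\sum_k\frac{\Delta_k^2}{n_k}}\right).$$

Eq. (5) implies it. It gains a factor $\sqrt K$ overall and a further $\sqrt L$ on the nuisance term.

**Gaussian approximation.** They claim that, with probability greater than $1-\epsilon$, the discrepancy at $x$ is at most

$$\sqrt{\frac L{n_k}}\,\frac{\Delta_k}{\sqrt{2\pi\epsilon}}+0.4748\,\gamma_k.\tag{7}$$

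The first term lacks the factor $\sqrt{n_k}/\rho_k$ that standardizes $R_1^k$. Moreover, the discrepancy is not random, so failure probabilities belong inside the bound; Chernozhukov et al. (2023) likewise have an additive $\epsilon$. If $\Delta_k$ is constant, as JTB's proof treats it, take $\delta=\Delta_k$ in Eq. (6). The last term then vanishes, and the first is smaller by $\sqrt L$ than the rescaled term of Eq. (7).

**Corollary 1 (Asymptotic error).** *The last term of Eq. (4) is at most $L^{-1}\sum_{\ell,i}\|\hat\pi_\ell^i-\pi_0^i\|_{P^{i+1}}\|\bar\mu_\ell^i-\hat\mu_\ell^i\|_{P^{i+1}}$ in absolute value. If the distributions are fixed, $\rho_k>0$, and $\Delta_k\to0$ in probability as $n_k\to\infty$, then $\sqrt{n_k}R_1^k$ converges in distribution to $N(0,\rho_k^2)$.*

The two printed statements cannot be kept as they stand.

**Proposition 1 (Counterexamples).** *The following hold already for $K=1$, bounded variables and nuisances, and positive weights.*

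1. *Eq. (4) can fail if $\bar\mu_\ell^i$ is replaced by $\mu_0^i$.*
2. *The bound (7) can fail with probability one, even for consistent nuisances.*
3. *No choice of finite $c=c(n_k,L,\rho_k,\epsilon)$ ensures that $d_k\le c\Delta_k+0.4748\gamma_k+\epsilon$ with probability greater than $1-\epsilon$.*

A valid bound must therefore involve the law of the nuisance error, not only its realized value. Eq. (6) uses its tail. The next result, which Thm. 1 does not need, uses its mean and has no failure probabilities.

**Proposition 2 (Linear Gaussian approximation).** *Under the conditions of Thm. 1(3),*

$$d_k\le0.4748\,\gamma_k+\frac{211\,L}{\rho_k}\sum_{\ell=1}^L\mathbb E[e_{k\ell}].$$

The example for Prop. 1(2) shows that the first power of the nuisance error cannot be improved.

## 4 Conclusions

The finite sample theory of DML-UCA rests on two facts: correctly weighted residuals telescope under $\Psi$, and normalized fold averages have second moment at most one. They give JTB's deviation bound in stronger form and their other two claims in corrected form. We have not determined the best constant, or the best dependence on $L$, in Prop. 2.

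---

# Supplement

## A Proofs

### A.1 Proof for Theorem 1

**Structure of the proof.** Lemma A.1 gives part (1). Lemma A.2 gives part (2) through Markov's inequality and part (3) through the Berry–Esseen theorem.

#### A.1.1 Helper lemmas

**Lemma A.1 (Telescoping).** *For any $\Psi$-integrable functions $\mu^i(\mathbf H_i)$, $i\in[m]$, with $\mu^0:=\psi_0$ and $\mu^{m+1}:=Y$,*

$$\sum_{i=0}^m\mathbb E_{P^{i+1}}\big[\pi_0^i(\check\mu^{i+1}-\mu^i)\big]=0.$$

*Proof.* The weight $\pi_0^i$ gives $\mathbf H_i$ its law under $\Psi$. The law of $\mathbf C_{i+1}$ given $\mathbf H_i$ is $P^{i+1}(\cdot\mid\mathbf S_i)$ under both measures, by Eq. (1) and the independence of $\mathbf B_i'$. Hence the $i$th term is $\mathbb E_\Psi[\check\mu^{i+1}-\mu^i]$. This equals $\mathbb E_\Psi[\mu^{i+1}-\mu^i]$, because $\Psi$ draws each $\mathbf R_j$ from $\sigma^j$. The sum is $\mathbb E_\Psi[Y]-\psi_0=0$. ∎

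Below, $0/0:=0$. Whenever a denominator vanishes, its numerator vanishes almost surely.

**Lemma A.2 (Pathwise bound).** *Let $W_k:=\sqrt{n_k}\,\mathbb E_{\mathcal D^k-\mathtt P^k}[\phi_0^k]/\rho_k$, so that $\mathbb E[W_k^2]\le1$. There is a random variable $U_k\ge0$ with $\mathbb E[U_k^2]\le1$ such that, almost surely,*

$$\big|\sqrt{n_k}R_1^k-\rho_kW_k\big|\le\Delta_kU_k.$$

*Proof.* Put $W_{k\ell}:=\sqrt{n_k/L}\;\mathbb E_{\mathcal D_\ell^k-\mathtt P^k}[\hat\phi_\ell^k-\phi_0^k]/e_{k\ell}$. Given $\mathcal T_\ell$, the average here is over $n_k/L$ centered i.i.d. terms of variance at most $e_{k\ell}^2$. Thus $\mathbb E[W_{k\ell}^2]\le1$. Since the folds have equal size,

$$\sqrt{n_k}R_1^k-\rho_kW_k=\frac1{\sqrt L}\sum_{\ell=1}^Le_{k\ell}W_{k\ell}.\tag{A.1}$$

Apply Cauchy–Schwarz and take $U_k^2:=L^{-1}\sum_\ell W_{k\ell}^2$. ∎

#### A.1.2 Preliminary result

**Proposition A.1 (Berry–Esseen; constant of Shevtsova, 2013).** *If $X_1,\dots,X_n$ are i.i.d. with mean zero, variance one and a finite third moment, then*

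$$\sup_x\Big|\Pr\Big(n^{-1/2}\sum_jX_j<x\Big)-\Phi(x)\Big|\le0.4690\,\frac{\mathbb E|X_1|^3}{\sqrt n}.$$

Thm. 1 needs only the constant $0.4748$, which JTB also cite. Some such input is unavoidable: with exact nuisances, part (3) is the Berry–Esseen theorem itself.

#### A.1.3 Proof of Theorem 1 - (1)

Eq. (3) says that $\hat\psi-\psi_0=L^{-1}\sum_{\ell,k}\mathbb E_{\mathcal D_\ell^k}[\hat\phi_\ell^k]$. So $\hat\psi-\psi_0-\sum_kR_1^k$ is the average over $\ell$ of

$$\sum_{i=0}^m\mathbb E_{P^{i+1}}\big[\hat\pi_\ell^i(\check\mu_\ell^{i+1}-\hat\mu_\ell^i)\big]=\sum_{i=1}^m\mathbb E_{P^{i+1}}\big[(\hat\pi_\ell^i-\pi_0^i)(\check\mu_\ell^{i+1}-\hat\mu_\ell^i)\big].$$

Here we subtracted the zero sum of Lemma A.1 and used $\hat\pi_\ell^0=\pi_0^0$. Conditioning on $\mathbf H_i$ turns $\check\mu_\ell^{i+1}$ into $\bar\mu_\ell^i$. ∎

#### A.1.4 Proof of Theorem 1 - (2)

Let $Q:=\sum_k(W_k^2+U_k^2)$. By Lemma A.2 and Cauchy–Schwarz,

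$$\sum_k|R_1^k|\le\sum_k\frac{\rho_k|W_k|+\Delta_kU_k}{\sqrt{n_k}}\le\sqrt{Q\sum_k\frac{\rho_k^2+\Delta_k^2}{n_k}}.$$

Since $\mathbb E[Q]\le2K$, Markov's inequality gives $\Pr(Q>2K/\epsilon)<\epsilon$. ∎

#### A.1.5 Proof of Theorem 1 - (3)

At the true nuisances, the score terms with $i\ge1$ have mean zero by the definition of $\mu_0^i$. Lemma A.1 then gives the same for $i=0$. So $\phi_0^k$ is centered, and by Prop. A.1 the distribution function of $W_k$ is within $0.4748\gamma_k$ of $\Phi$.

Put $T:=\sqrt{n_k}R_1^k/\rho_k$ and $t:=\delta/(\rho_k\sqrt\epsilon)$. By Lemma A.2,

$$q:=\Pr(|T-W_k|>t)\le\Pr(U_k^2>1/\epsilon)+\Pr(\Delta_k>\delta)\le\epsilon+\Pr(\Delta_k>\delta).$$

For every $x$,

$$\Pr(W_k<x-t)-q\le\Pr(T<x)\le\Pr(W_k<x+t)+q.\tag{A.2}$$

Since $|\Phi(x\pm t)-\Phi(x)|\le t/\sqrt{2\pi}$, Eq. (6) follows. This completes the proof of Thm. 1. ∎

### A.2 Proof for Corollary 1

The first claim is Cauchy–Schwarz. For the second, take $\delta=\epsilon$ in Eq. (6), let $n_k\to\infty$, and then let $\epsilon\to0$. ∎

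### A.3 Proof for Proposition 1

Let every $\mathbf R_i$ and $\mathbf S_i^b$ be empty. Let all $P^i$ equal the law under which $\mathbf C_1,\dots,\mathbf C_m,Y$ are independent uniform signs. Then $K=1$, $\psi_0=\mu_0^i=0$, $\pi_0^i=1$ and $\phi_0^1=Y$. With $n:=n_1$, we have $\rho_1=1$ and $\gamma_1=n^{-1/2}$.

**(1)** Take $m=2$ and $(\hat\mu^1,\hat\mu^2,\hat\pi^1,\hat\pi^2)=(0,1,2,1)$ on every fold. The fitted score is $2+(Y-1)$, so $\hat\psi-\psi_0-R_1^1=1$. The printed remainder is $(2-1)(0-0)+(1-1)(0-1)=0$.

**(2)** Take $m=1$, $\hat\mu^1=0$ and $\hat\pi^1=1+a$ with $a\ge0$. Then $e_{1\ell}=a$ and $\sqrt nR_1^1=(1+a)W_1$. By Prop. A.1,

$$\Big|\Pr(\sqrt nR_1^1<1)-\Phi\Big(\frac1{1+a}\Big)\Big|\le n^{-1/2}.\tag{A.3}$$

For $a=n^{-1/4}$, the discrepancy at $x=1$ has exact order $n^{-1/4}$. For fixed $L$ and $\epsilon$, the bound (7) is deterministic and $O(n^{-1/2})$.

**(3)** In the preceding example, let the learner choose $a\in\{0,1\}$ by one fair coin, independent of the data and shared by all folds. Applying Eq. (A.3) given the coin yields

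$$\liminf_{n\to\infty}d_1\ge\tfrac12\{\Phi(1)-\Phi(1/2)\}>0.07.$$

But $\Delta_1=0$ with probability $1/2$. For $\epsilon=0.05$ and large $n$, the proposed inequality fails on that event. ∎

### A.4 Proof for Proposition 2

The next lemma follows the proof of Theorem 2.1 in Chen and Shao (2007). We make the clipping level proportional to $|Z|$ and require $|Z|\ge\theta g$, which removes their additive third-moment term.

**Lemma A.3 (Concentration).** *Let $(\xi_j,\zeta_j)$ be finitely many independent pairs of centered variables. Put $X:=\sum_j\xi_j$, $Z:=\sum_j\zeta_j$ and $g:=\sum_j\mathbb E|\xi_j|^3<\infty$. If $\mathbb E[X^2]=1$ and $\mathbb E[Z^2]^{1/2}\le s$, then for all $y\in\mathbb R$ and $\theta>0$,*

$$\Pr\big(|Z|\ge\max\{|X-y|,\theta g\}\big)\le(4+3/\theta)\,s.$$

*Proof.* Call the event $A$ and its probability $p$. Put $h:=g/2$, $M:=1/(2\theta)$ and $G:=\sum_j|\xi_j|\min(|\xi_j|,h)$. Let $f(u,z)$ be $u-y$ clipped to the interval $[-(1+M)|z|,(1+M)|z|]$. It is nondecreasing in $u$ and $(1+M)$-Lipschitz in $z$.

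On $A$ we have $M|Z|\ge h$, so $f(\cdot,Z)$ has slope one on $[X-h,X+h]$. Therefore

$$\mathbb 1_AG\le\sum_j\xi_j\{f(X,Z)-f(X-\xi_j,Z)\}.$$

By independence, $\mathbb E[\xi_jf(X-\xi_j,Z-\zeta_j)]=0$. The Lipschitz bound and Cauchy–Schwarz then give

$$\mathbb E[\mathbb 1_AG]\le(1+M)\Big(\mathbb E|XZ|+\sum_j\mathbb E|\xi_j\zeta_j|\Big)\le2(1+M)s.$$

For a lower bound, $\min(a,h)\ge a-a^2/(4h)$ gives $\mathbb E[G]\ge1/2$. Independence gives $\operatorname{Var}[G]\le h^2$, and Markov's inequality gives $\sqrt p\le s/(\theta g)$. Hence

$$\mathbb E[\mathbb 1_AG]\ge p/2-h\sqrt p\ge p/2-Ms.$$

Together these yield $p\le(4+6M)s$. ∎

Now fix $k$ and $x$, and keep $T$ from Sec. A.1.5. Put $t:=\theta\gamma_k$ and

$$F:=\{|T-W_k|\ge|W_k-x|\ge t\}.$$

Outside $F$, either $|W_k-x|<t$ or $T$ and $W_k$ lie strictly on the same side of $x$. So Eq. (A.2) holds with $q=\Pr(F)$.

By Eq. (A.1), $\sqrt L(T-W_k)$ is the average over $\ell$ of $Z_\ell:=Le_{k\ell}W_{k\ell}/\rho_k$. On $F$, some $\ell$ therefore satisfies

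$$|Z_\ell|\ge\max\{\sqrt L\,|W_k-x|,\;\theta\sqrt L\,\gamma_k\}.$$

Given $\mathcal T_\ell$, we can write $\sqrt L(W_k-x)=X-y$. Here $y$ is fixed, and $X$ is the sum of $\phi_0^k/(\rho_k\sqrt{n_k/L})$ over the rows of $\mathcal D_\ell^k$. The variable $Z_\ell$ is a centered sum over the same rows. Lemma A.3 thus applies conditionally, with $g=\sqrt L\gamma_k$ and $s=Le_{k\ell}/\rho_k$.

Taking expectations and summing over $\ell$ bounds $\Pr(F)$. Eq. (A.2) and Prop. A.1 then give

$$d_k\le\Big(0.4690+\frac\theta{\sqrt{2\pi}}\Big)\gamma_k+\Big(4+\frac3\theta\Big)\frac L{\rho_k}\sum_{\ell=1}^L\mathbb E[e_{k\ell}].$$

Choose $\theta=1/69$. ∎
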